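\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\tX}{\underline{\mathbf{X}}}
\newcommand{\tE}{\underline{\mathbf{E}}}
\newcommand{\tW}{\underline{\mathbf{W}}}
\newcommand{\tY}{\underline{\mathbf{Y}}}
\newcommand{\tZ}{\underline{\mathbf{Z}}}
\newcommand{\hX}{\hat{\tX}_\tau}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Stable Reconstruction of Tensors from Multi-Way Projections}
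\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caiafa and Cichocki gave a closed formula that reconstructs a tensor from multi-way compressive measurements. They proved that it is exact for tensors of low multilinear rank, and that it is stable for matrices and for third-order tensors sensed in two modes. We give short, self-contained proofs of these three theorems, with the original constants. The idea is to measure the reconstruction a second time, which returns the measured core tensor up to truncation. Both stability theorems then follow from a single error identity, without multiplying out the formula and without Kronecker products. The same argument covers every tensor order and every threshold, and it needs no equality between singular values of different modes.
\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing (CS), Multi-way projections, Oblique projectors, Truncated pseudo-inverse, Tucker model.
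\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{ecovering} a signal from a few linear measurements, as in \emph{Compressed Sensing} (CS), requires a model for the signal. Real data never follow a model exactly, so a reconstruction method needs two guarantees. It should be \emph{exact} on the model, and it should be \emph{stable}, meaning that a small model error causes only a small reconstruction error. This paper concerns these guarantees for tensors of low multilinear rank.

\subsection{Direct reconstruction from multi-way projections}

Caiafa and Cichocki \cite{CC} proposed a non-iterative reconstruction $\hX$ of a tensor $\tX$, built from pseudo-inverses truncated at a threshold $\tau$. They showed that it is exact on the model \cite[Thm.~III.1]{CC}. Their main result is that a model error $\epsilon$ produces a reconstruction error of at most
\[
b\epsilon+c\frac{\epsilon^2}{\sigma_R}\quad\text{without truncation},
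\qquad
a\tau+b\epsilon+c\frac{\epsilon^2}{\tau}\quad\text{with truncation},
\]
where $a,b,c$ are explicit and $\sigma_R$ is a smallest singular value of the measured core. This holds for matrices in the spectral norm \cite[Thm.~IV.1]{CC}, and for third-order tensors sensed in two modes in the Frobenius norm \cite[Thm.~IV.2]{CC}.

When the measurements are sampled entries, the formula is a pseudoskeleton, or CUR, approximation \cite{GTZ,CC10}. In that setting, Osinsky and Zamarashkin \cite{OZ} and Hamm and Huang \cite{HH} bounded the error for matrices with a thresholded core, and Huang \cite{Huang} expressed the first-order error of the rank-truncated version through oblique projectors. For tensors, Cai et al.\ \cite{CHHN} characterized exactness and proved perturbation bounds under a small-noise condition. Further tensor CUR bounds appear in \cite{CCW,CWW}. For general sketches, Bucci and Robol \cite{BR} wrote the formula of \cite{CC} as a product of data-dependent oblique projectors, and analyzed a variant with two sketching matrices per mode by telescoping that product. Table~\ref{tab} compares the closest results. Their hypotheses and constants differ from those of \cite{CC} and, to our knowledge, the original proof is the only earlier proof of its third-order bound.

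\begin{table}[!t]
\centering
\caption{Related deterministic error bounds}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Work} & \textbf{Order} & \textbf{Measurements} & \textbf{Inversion of the core}\\
\hline
Caiafa, Cichocki \cite{CC} & $2$, $3$ & Multi-way, two sensed modes & Threshold, in two ranges\\
\hline
Hamm, Huang \cite[Thm.~4.2]{HH} & $2$ & Sampled rows and columns & Any threshold\\
\hline
Cai et al.\ \cite[Thm.~3.5]{CHHN} & Any & Sampled fibers & Fixed rank, small noise\\
\hline
Bucci, Robol \cite[Thm.~5.5]{BR} & Any & Two sketches per mode & Pseudo-inverse\\
\hline
This paper & Any & Multi-way, any sensed modes & Any threshold\\
\hline
\end{tabular}
\end{table}

\subsection{Measuring the reconstruction instead of expanding it}

The three proofs in \cite{CC} are separate computations. Each writes the model in a new Tucker basis, expresses the measurements in that basis and substitutes them into the formula. In the presence of a model error, the result is multiplied out and bounded term by term. For third-order tensors this takes an auxiliary lemma and two appendices of calculations with Kronecker-structured unfoldings.

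We ask instead what the sensor would record if it were applied to $\hX$. The answer is a truncation of the core recorded from $\tX$. The sensor is invertible on the model subspace, so it only remains to bound the part of $\hX$ outside that subspace. That part is small because the fibers of $\hX$ are combinations of measured fibers. Two one-line matrix estimates, the same for every mode, make this precise. In this way a single argument gives both stability theorems, and it is no longer for order $N$ than for order two.

The tools are classical. Measuring a reconstruction again is the consistency principle of sampling theory \cite{UA}, and oblique projectors are standard in CUR analysis \cite{SE}. Telescoping over modes is used in \cite{BR}, and our bound on the truncated core is a weak form of the usual bound for the higher-order SVD \cite{DDV}. Bounding both the residual and the norm of a truncated-SVD solution is familiar from \cite{AH}. The matrices $\A_n$ below, and the residuals $(\I-\A_n\Ph_n)\Z_n$ with their norm bound, come from \cite{CC}. Our contribution is the short route from these ingredients to the theorems. The proofs use nothing beyond the matrix SVD.

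\subsection{Paper organization}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:exact} proves exact recovery, and Section~\ref{sec:stable} proves the stability bounds. Section~\ref{sec:ex} tests the bounds and their hypotheses on small examples, and Section~\ref{sec:con} concludes.

\section{Notation, definitions and basic facts}\label{sec:not}

\subsection{Tensors and mode products}

The columns of the unfolding $\Y_{(n)}$ are the mode-$n$ fibers of the $N$th-order tensor $\tY$, and the \emph{multilinear rank} of $\tY$ is $(\rank\Y_{(1)},\dots,\rank\Y_{(N)})$. A matrix with subscript $n$ acts on tensors in mode $n$:
\[
\B_n\tY:=\tY\times_n\B_n,\qquad\text{that is,}\qquad(\B_n\tY)_{(n)}=\B_n\Y_{(n)}.
\]
Actions in different modes commute. \emph{Dropping the subscript means acting in all modes}: $\B\tY=\B_1\cdots\B_N\tY$. For square matrices $\B_n$ we have the telescoping identity
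\begin{equation}\label{tele}
(\I-\B)\tY=\sum_{n=1}^N\B_1\cdots\B_{n-1}(\I-\B_n)\tY.
\end{equation}

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|_\star$ denotes the Frobenius norm or, when $N=2$, either of the two. In each case $\|\tY\|_\star=\|\Y_{(n)}\|_\star\ge\|\Y_{(n)}\|$, and $\|\B\Y\bC\|_\star\le\|\B\|\|\Y\|_\star\|\bC\|$ for matrices. In particular, $\|\B_n\tY\|_\star\le\|\B_n\|\|\tY\|_\star$.

\subsection{Multi-way measurements and the reconstruction formula}

Given $\tX\in\R^{I_1\times\cdots\times I_N}$ and sensing matrices $\Ph_n\in\R^{R_n\times I_n}$, the measurements are
\[
\tZ^{(n)}=\Big(\prod_{m\ne n}\Ph_m\Big)\tX\quad(n=1,\dots,N),\qquad\tW=\Ph\tX.
\]
Put $\Z_n=(\tZ^{(n)})_{(n)}$, so that $\Ph_n\Z_n=\W_{(n)}$. The core $\tW$ is \emph{full-rank} if $\rank\W_{(n)}=R_n$ for all $n$.

For $\tau\ge0$, the truncated pseudo-inverse $\W_{(n)}^{*_\tau}$ inverts the singular values of $\W_{(n)}$ above $\tau$ and discards those that are zero or below $\tau$. Positive singular values equal to $\tau$ (\emph{ties}) are either all discarded, as in \cite{CC}, or all kept. Our proofs allow both rules. For $\tau=0$ we get the Moore--Penrose pseudo-inverse. Let $s_n\ge\tau$ be the smallest singular value kept, with $s_n=\infty$ if there is none. The SVD shows that:
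\begin{itemize}
\item $\bPi_n:=\W_{(n)}\W_{(n)}^{*_\tau}$ and $\W_{(n)}^{*_\tau}\W_{(n)}$ are orthogonal projectors;
\item $\|\W_{(n)}^{*_\tau}\|=1/s_n$;
\item $(\I-\bPi_n)\W_{(n)}$ has spectral norm at most $\tau$, and hence Frobenius norm at most $\sqrt{R_n}\,\tau$.
\end{itemize}

The reconstruction of \cite{CC} is
\begin{equation}\label{rec}
\hX=\M\tW,\qquad\M_n=\Z_n\W_{(n)}^{*_\tau}.
\end{equation}
Since $\Ph_n\Z_n=\W_{(n)}$, measuring it gives
\begin{equation}\label{again}
\Ph_n\M_n=\bPi_n,\qquad\Ph\hX=\bPi\tW.
\end{equation}

\subsection{Projectors onto the model}

Let $\tX_0$ be a model tensor with $\rank(\tX_0)_{(n)}=R_n$, and let the columns of $\bU_n$ be an orthonormal basis for the span of its mode-$n$ fibers. The constants of \cite{CC} are defined through
\begin{equation}\label{An}
\A_n=\bU_n(\Ph_n\bU_n)^{-1}.
\end{equation}
Thus $\Ph_n\bU_n$ is assumed invertible whenever these constants appear, there and here. The oblique projector $\bP_n=\A_n\Ph_n$ satisfies $\bP_n\bU_n=\bU_n$, and so $\bP_n\tX_0=\tX_0$. We use no other property of $\A_n$.

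\section{Exact recovery of low multilinear-rank tensors}\label{sec:exact}

We begin with \cite[Thm.~III.1]{CC}. The proof combines \eqref{again} with the projector form $\hX=\M\Ph\tX$ noted in \cite{BR}.

\begin{theorem}[\bf Exact case]\label{thm:exact}
If $\tX$ has multilinear rank $(R_1,\dots,R_N)$ and $\tW$ is full-rank, then $\hX=\tX$ for $\tau=0$.
\end{theorem}

\begin{proof}
Full rank gives $\Ph_n\M_n=\bPi_n=\I$. Hence the $R_n$ columns of $\M_n$ are independent, and $\M_n\Ph_n$ fixes them. They lie in the $R_n$-dimensional column space of $\X_{(n)}$, so they span it. Therefore $\M_n\Ph_n\tX=\tX$ for every $n$, and $\hX=\M\Ph\tX=\tX$.
\end{proof}

\section{Stable Reconstructions in the Presence of Model Errors}\label{sec:stable}

\subsection{Error bound for any order $N$}

The following theorem contains the whole stability argument. It assumes nothing about the rank of $\tW$ or the size of $\epsilon$.

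\begin{theorem}[\bf General case]\label{thm:gen}
Let $\tX=\tX_0+\tE$ with $\|\tE\|_\star\le\epsilon$, and let $\A_n\in\R^{I_n\times R_n}$ be any matrices such that each $\bP_n=\A_n\Ph_n$ fixes $\tX_0$. Put
\[
\alpha_n=\|\A_n\|,\qquad f_n=\epsilon\,\|\I-\bP_n\|\prod_{m\ne n}\|\Ph_m\|.
\]
Then, for every $\tau\ge0$,
\begin{equation}\label{gen}
\|\tX-\hX\|_\star\le
\Big(1+\prod_n\|\bP_n\|\Big)\epsilon
+\|\tW-\bPi\tW\|_\star\prod_n\alpha_n
+\sum_n f_n\prod_{m<n}\alpha_m\prod_{m>n}\Big(\alpha_m+\frac{f_m}{s_m}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Apply $\I=(\I-\bP)+\A\Ph$ to $\tX-\hX$. By $\bP\tX_0=\tX_0$ and \eqref{again},
\begin{equation}\label{split}
\tX-\hX=(\I-\bP)\tE+\A(\tW-\bPi\tW)-(\I-\bP)\hX.
\end{equation}
The first two terms are bounded by the first two terms of \eqref{gen}. For the third, \eqref{tele} and \eqref{rec} give
\begin{equation}\label{out}
(\I-\bP)\hX=\sum_n\Big(\prod_{m<n}\bP_m\M_m\Big)\Big(\prod_{m>n}\M_m\Big)(\I-\bP_n)\M_n\tW,
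\end{equation}
where $\bP_m\M_m=\A_m\bPi_m$ has norm at most $\alpha_m$. Since $\I-\bP_n$ annihilates $\tX_0$, we have $\|(\I-\bP_n)\Z_n\|_\star=\|(\I-\bP_n)\prod_{m\ne n}\Ph_m\,\tE\|_\star\le f_n$. Consequently,
\begin{align*}
\|(\I-\bP_n)\M_n\tW\|_\star&=\big\|(\I-\bP_n)\Z_n\,\big(\W_{(n)}^{*_\tau}\W_{(n)}\big)\big\|_\star\le f_n,\\
\|\M_n\|&\le\|\bP_n\M_n\|+\|(\I-\bP_n)\Z_n\|\,\|\W_{(n)}^{*_\tau}\|\le\alpha_n+f_n/s_n.
\end{align*}
Taking norms in \eqref{out} now gives the last term of \eqref{gen}.
\end{proof}

The truncation term in \eqref{gen} is zero if no positive singular value is discarded. In general, \eqref{tele} and $\|\bPi_m\|\le1$ give
\begin{equation}\label{core}
\|\tW-\bPi\tW\|_F\le\sum_n\|(\I-\bPi_n)\W_{(n)}\|_F\le\tau\sum_n\sqrt{R_n}.
\end{equation}

Suppose now that only two modes are sensed: either $N=2$, or $N=3$ with $\Ph_3=\A_3=\I$, so that $\alpha_3=\|\bP_3\|=1$ and $f_3=0$. In both cases the sum in \eqref{gen} equals $\alpha_1f_2+\alpha_2f_1+f_1f_2/s_2$. Using $\|\I-\bP_n\|\le1+\|\A_n\Ph_n\|$, we obtain
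\begin{equation}\label{two}
\|\tX-\hX\|_\star\le\|\A_1\|\|\A_2\|\,\|\tW-\bPi\tW\|_\star+b\epsilon+c\frac{\epsilon^2}{s_2},
\end{equation}
where $b$ and $c$ are exactly the constants of \cite{CC}:
\begin{align}
b&=1+\|\A_1\Ph_1\|\|\A_2\Ph_2\|+\|\A_1\|(1+\|\A_2\Ph_2\|)\|\Ph_1\|+\|\A_2\|(1+\|\A_1\Ph_1\|)\|\Ph_2\|,\label{b}\\
c&=(1+\|\A_1\Ph_1\|)(1+\|\A_2\Ph_2\|)\|\Ph_1\|\|\Ph_2\|.\label{c}
\end{align}

\subsection{Error bound for the 2D case ($N=2$)}

In the spectral norm, \eqref{two} yields \cite[Thm.~IV.1]{CC}.

\begin{theorem}[\bf Matrices]\label{thm:2d}
Let $\X=\X_0+\E$ with $\rank\X_0=R=R_1=R_2$ and $\|\E\|\le\epsilon$. Let $\W=\Ph_1\X\Ph_2^T$ be full-rank, with smallest singular value $\sigma_R$. Define $\A_1,\A_2,b,c$ by \eqref{An}, \eqref{b} and \eqref{c}, and put $a=\|\A_1\|\|\A_2\|$. Then
\[
\|\X-\hat{\X}_\tau\|\le
\begin{cases}
b\epsilon+c\epsilon^2/\sigma_R,&\text{if }\tau<\sigma_R,\\
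a\tau+b\epsilon+c\epsilon^2/\tau,&\text{for every }\tau>0.
\end{cases}
\]
If ties are kept, the first bound also holds at $\tau=\sigma_R$.
\end{theorem}

\begin{proof}
Use \eqref{two}. In the first case nothing is discarded, so the truncation term vanishes and $s_2=\sigma_R$. In the second case $s_2\ge\tau$, and $\bPi\tW$ is the matrix $\bPi_1\W\bPi_2^T$. This is the truncated SVD of $\W$, which differs from $\W$ by at most $\tau$ in the spectral norm.
\end{proof}

\subsection{Error bound for the 3D case with two sensed modes ($N=3$)}

In the Frobenius norm, \eqref{two} yields the third-order bound.

\begin{theorem}[\bf Third-order tensors]\label{thm:3d}
Let $\tX=\tX_0+\tE\in\R^{I_1\times I_2\times I_3}$ with $\rank(\tX_0)_{(n)}=R_n$ for $n=1,2$ and $\|\tE\|_F\le\epsilon$. Let $\Ph_3=\I$, so that $R_3=I_3$, and let $\tW$ be full-rank. Write $\sigma_{R_n}$ for the smallest singular value of $\W_{(n)}$, and $\underline{\sigma}=\min_n\sigma_{R_n}$. Define $\A_1,\A_2,b,c$ by \eqref{An}, \eqref{b} and \eqref{c}, and put $a=(\sqrt{R_1}+\sqrt{R_2}+\sqrt{I_3})\|\A_1\|\|\A_2\|$. Then
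\[
\|\tX-\hX\|_F\le
\begin{cases}
b\epsilon+c\epsilon^2/\sigma_{R_2},&\text{if }\tau<\underline{\sigma},\\
a\tau+b\epsilon+c\epsilon^2/\tau,&\text{for every }\tau>0.
\end{cases}
\]
If ties are kept, the first bound also holds at $\tau=\underline{\sigma}$.
\end{theorem}

\begin{proof}
Use \eqref{two}. In the first case nothing is discarded, so the truncation term vanishes and $s_2=\sigma_{R_2}$. In the second case apply \eqref{core} and $s_2\ge\tau$.
\end{proof}

Theorem~IV.2 of \cite{CC} is the special case $\sigma_{R_1}=\sigma_{R_2}=\sigma_R$, with the second bound restricted to $\tau>\max_n\sigma_{R_n}$.

One endpoint needs a comment. Both stability theorems of \cite{CC} include the endpoint ($\tau=\sigma_R$ or $\tau=\underline{\sigma}$) in the first case, although ties are discarded there. Section~\ref{sec:hyp} shows that this combination is false. When ties are kept, we have proved both statements exactly as printed. When ties are discarded, we have proved them at every other threshold, and the second bound covers the endpoint.

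\section{Closed-form Examples}\label{sec:ex}

In this section $I_n=2$, $R_n=1$ and $\Ph_n=(1,0)$.

\subsection{Sensitivity to a small core}

Let $\X_0=\diag(\sigma,0)$ with $\sigma>0$, and let $\E=\left(\begin{smallmatrix}0&\epsilon\\ \epsilon&0\end{smallmatrix}\right)$. For $\tau<\sigma$ we have $\M_n=(1,\epsilon/\sigma)^T$, and the error is exactly $\epsilon^2/\sigma$. In the spectral norm, \eqref{gen} gives $4\epsilon+\epsilon^2/\sigma$. Letting $\sigma/\epsilon\to0$ shows that the coefficient of its quadratic term cannot be reduced.

The higher powers of $\epsilon$ in \eqref{gen} are also needed. For order $N\ge3$, let the only nonzero entry of $\tX_0$ be $\sigma$, at position $(1,\dots,1)$. Let $\tE$ equal $\eta=\epsilon/\sqrt N$ at the $N$ positions with exactly one index equal to $2$, and zero elsewhere. For $\tau<\sigma$ we have $\M_n=(1,\eta/\sigma)^T$, so the error at position $(2,\dots,2)$ has magnitude $\eta^N/\sigma^{N-1}$. Letting $\sigma\to0$ rules out a bound of the form $b\epsilon+c\epsilon^2/\sigma$ when three or more modes are sensed.

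\subsection{The endpoint and the invertibility assumption}\label{sec:hyp}

Let $\X=\X_0=\diag(1,0)$, $\epsilon=0$ and $\tau=\sigma_R=1$. If ties are discarded, the reconstruction is zero. The error is then $1$, while $b\epsilon+c\epsilon^2/\sigma_R=0$.

Next let $\X_0=\diag(0,1)$, $\E=\diag(\epsilon,0)$ with $\epsilon>0$, and $\tau=0$. The core $\W=(\epsilon)$ is full-rank, but $\Ph_n\bU_n=0$, and the error is $1$ however small $\epsilon$ is. Hence the invertibility implicit in \eqref{An} does not follow from the rank of the core, and it cannot be dropped. Both examples apply to third-order tensors by taking $I_3=1$ and $\Ph_3=(1)$.

\section{Conclusions and Discussion}\label{sec:con}

The three theorems of Caiafa and Cichocki rest on the relation $\Ph_n\M_n=\bPi_n$. Without model error, a dimension count turns it into exact recovery. With model error, it gives the identity \eqref{split}, whose three terms are the part of the signal outside the model, the part of the core lost by truncation, and the part of the reconstruction outside the model. Bounding them reproduces the constants $a$, $b$ and $c$.

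The argument also shows that the formula is stable for every order and any number of sensed modes. If $\tau=\epsilon>0$, then $f_m/s_m\le f_m/\epsilon$, which does not depend on $\epsilon$. Hence \eqref{gen} and \eqref{core} give $\|\tX-\hX\|_F\le K\epsilon$, where $K$ depends only on the matrices $\Ph_n$ and $\A_n$. As in \cite{CC}, these bounds are deterministic, and choosing such a threshold requires an estimate of $\epsilon$.

\end{document}
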